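# Bayesian Optimization with Incomplete Gradients: The Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can use noisy derivatives, but these are often available for only some of the variables. We determine what such an incomplete gradient is worth. Consider a Matérn prior of smoothness $\nu>1$ on the $d$-dimensional cube, observed through noisy values and $r<d$ fixed partial derivatives. The smallest expected simple regret after $n$ evaluations is $n^{-1+\min(\nu,2)/(2\nu+r)}$ up to logarithms, against $n^{-1}$ for the full gradient. For $\nu>2$ we solve the problem to leading order, constant included. The optimal regret is asymptotic to the average value of a non-adaptive design problem, and a policy with $O(\log n)$ batches attains it. We also show that for $\nu>2$ and $1\le r<d$, no policy with sublinear cumulative regret attains the optimal rate.

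## 1 Introduction

Bayesian optimization places a Gaussian process (GP) prior on an expensive objective and uses the posterior to decide where to evaluate it. Wu, Poloczek, Wilson and Frazier [1] extended the knowledge gradient to observations of derivatives. Their method, d-KG, allows the gradient to be noisy and incomplete. This case is common in practice: their nearest-neighbor benchmark provides five of six partial derivatives, and their logistic regression benchmark provides two of four.

They proved that derivatives increase the one-step value of information, that d-KG is optimal when one step remains, and that it is consistent on finite domains. These results do not say how much an incomplete gradient is worth over a long horizon, or how it should be used.

One might expect the missing derivatives to be a bottleneck, so that the observed ones improve only a constant. This is what happens in the worst case over smooth strongly convex functions. If $f(u,v)=|u|^2+\varphi(v)$, derivatives in $u$ carry no information about $\varphi$.

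Under a GP prior the answer is different. We show the following.

1. **Every partial derivative improves the exponent.** For Matérn priors with $\nu>2$, each one is worth exactly half a degree of smoothness, until the last one brings the rate to $1/n$ up to logarithms.
2. **The Bayes-optimal regret has an asymptotically exact formula.** For $\nu>2$ and $r<d$, a three-stage policy matches the optimal dynamic program up to a factor $1+o(1)$. This covers the standard Matérn-5/2 prior in every dimension, including the case of no derivatives.
3. **The full gain requires evaluating poor points.** For $\nu>2$ and $1\le r<d$, a rate-optimal policy must incur linear cumulative regret.

Sect. 2 describes related work. Sect. 3 gives the model, the policy and the results. Proofs are in the supplementary material.

## 2 Related Work

Bect, Bachoc and Ginsbourger [2] prove consistency of the knowledge gradient on continuous domains, without rates. Bayesian analyses with rates mostly concern cumulative regret, which is of order $\sqrt n$ up to logarithms for smooth priors in one dimension [3]. Shekhar and Javidi [4] reduce it to $O(d\log^2 n)$ with noisy *full* gradients, so a simple regret near $1/n$ is expected in that case. Our subject is the incomplete case.

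Without derivatives, the worst-case simple regret over a Matérn RKHS ball is at least of order $n^{-\nu/(2\nu+d)}$ [5]. For $\nu$-smooth functions with a well-separated nondegenerate optimum, the rate $n^{-1+1/\nu}$ is classical [6], and it can be attained by a pilot stage followed by a local design [7]. Our exponent for $r=0$ and $\nu>2$ agrees with it. An expectation under the prior must also account for nearly tied and nearly flat minima. To our knowledge the leading constant is new even for $r=0$, and the exponents for $1\le r<d$ are new.

Hall and Yatchew [8] show that derivative data can improve rates in nonparametric regression. Larson, Menickelly and Toler [9] develop interpolation models for local optimization with some available derivatives.

We borrow several tools. The duality in Lemma 1 follows Elfving [10] and Donoho [11]. The elimination stage uses designs for pairwise differences, as in linear bandits [12, 13]. The shift argument in Lemma 2 is a quantitative form of the usual proof that a GP has a unique minimizer [14].

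## 3 Optimal Use of Incomplete Gradients

Sect. 3.1 sets up the observation model. Sect. 3.2 defines the design problem that governs the optimal regret. Sect. 3.3 gives the policy, and Sect. 3.4 states the results.

### 3.1 Derivative Information

We minimize $f$ over $\mathbb A=[0,1]^d$. Distances between points are in the maximum norm. The prior is a centered stationary GP on $\mathbb R^d$ with kernel $K$, positive spectral density and RKHS norm $\|\cdot\|$. We consider two overlapping classes.

* A **Matérn** prior has spectral density proportional to $(\vartheta^2+|\omega|_2^2)^{-\nu-d/2}$, with $\nu>1$. Its RKHS is the Sobolev space $H^{\nu+d/2}$. We put $p=\min(\nu,2)$.
* A **smooth** prior has paths in $C^{2,\alpha}(\mathbb A)$ for some $\alpha\in(0,1/2]$. We put $p=2$. Examples are the squared exponential prior and Matérn priors with $\nu>2$.

Write $x=(u,v)$ with $u\in[0,1]^r$, where $0\le r\le d$. An evaluation at $z\in\mathbb A$ returns $f(z),\partial_1f(z),\dots,\partial_rf(z)$ with independent Gaussian errors of known positive variances $\sigma_0^2,\dots,\sigma_r^2$. Equivalently, it returns $O_zf$ plus a standard normal vector, where
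$$O_zg=\big(g(z)/\sigma_0,\ \partial_1g(z)/\sigma_1,\dots,\partial_rg(z)/\sigma_r\big).$$

A policy chooses $z_1,\dots,z_n$ adaptively and then recommends $\hat x\in\mathbb A$. Let $x^*$ be the almost surely unique minimizer of $f$, and let $\Delta(x)=f(x)-f(x^*)$. The optimal regret is
$$R_n=\inf_{\text{policies}}\mathbb E\,\Delta(\hat x).$$

Under any policy the posterior is Gaussian, with the covariance it would have if the realized points had been fixed in advance. Its squared Cameron–Martin norm is $\|g\|^2+\sum_i|O_{z_i}g|^2$. For a bounded linear functional $\lambda$ on the RKHS, the posterior variance of $\lambda(f)$ is
$$\sup_{g\ne0}\frac{\lambda(g)^2}{\|g\|^2+\sum_i|O_{z_i}g|^2}
=\min_{a_1,\dots,a_n}\Big\{\Big\|\lambda-\sum_ia_i\cdot O_{z_i}\Big\|^2+\sum_i|a_i|^2\Big\}.\tag{3.1}$$

### 3.2 The Design Value

Let $\Sigma(x)$ be the posterior covariance matrix of $\nabla f(x)$. For a positive semidefinite matrix $M$, define
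$$V_n(x,M)=\min_{z_1,\dots,z_n\in\mathbb A}\operatorname{tr}\big(M\Sigma(x)\big).$$
This is a non-adaptive design problem.

Suppose $F\in C^2(\mathbb A)$ has minimizer $x$, and let $J=\{i:0<x_i<1\}$. Define $M(F)$ as the inverse of the $J\times J$ block of $\nabla^2F(x)$, padded with zeros. Set $M(F)=0$ if the block is empty or singular. For a smooth prior, put $M^*=M(f)$ and define the **design value**
$$D_n=\tfrac12\,\mathbb E\,V_n(x^*,M^*).$$

We also use the seminorm
$$\rho_n(\lambda)=\sup_{g\neq0}\frac{|\lambda(g)|}{\big(\|g\|^2+n\sup_{z\in\mathbb A}|O_zg|^2\big)^{1/2}},
\qquad\text{and we set}\qquad
G_n=\sup_{x\in\mathbb A,\ i\le d}\rho_n\big(\partial_if(x)\big).$$
By Lemma 1 below, $G_n$ is, up to a constant, the error with which $n$ evaluations can estimate the hardest partial derivative at a point.

### 3.3 A Three-Stage Policy

Put $w_j=2^{-j}$ and $\mathbb G_j=\mathbb A\cap w_j\mathbb Z^d$. Let $\mu$ denote the current posterior mean.

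> **Algorithm 1.**
>
> 1. **Pilot.** Evaluate on a regular grid of $\lfloor n^{1/(2d)}\rfloor^d$ points. Call the resulting posterior mean $\mu_0$.
> 2. **Elimination**, with budget $n/\log n$. Set $P_0=\mathbb G_0$. For $j=0,\dots,\lfloor\log_2n\rfloor$:
>    * Find the smallest batch after which $f(x)-f(y)$ has posterior standard deviation at most $w_j^p$ for all $x,y\in P_j$. If it exceeds the remaining budget of this stage, go to stage 3. Otherwise evaluate it.
>    * Let $\tilde x$ minimize $\mu$ on $P_j$. Put $S_j=\{x\in P_j:\mu(x)\le\mu(\tilde x)+(\log n)^3w_j^p\}$.
>    * Let $P_{j+1}$ consist of the points of $\mathbb G_{j+1}$ within distance $w_j$ of $S_j$.
> 3. **Design.** Spend all remaining evaluations in one batch that minimizes the final value of $\operatorname{tr}\big(M(\mu_0)\Sigma(\tilde x)\big)$.
>
> Return a minimizer of the final posterior mean.

For Matérn priors with $\nu\le2$, only stage 2 is used.

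### 3.4 Theoretical Analysis

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$. Constants depend on the prior, the dimension and the noise variances, and $n$ is large.

We first show that observed partial derivatives help to estimate the unobserved ones.

**Proposition 1.** *For a Matérn prior and $r<d$,*
$$G_n^2\asymp\inf_{x\in\mathbb A}\rho_n\big(\partial_df(x)\big)^2\asymp n^{-1+2/(2\nu+r)}.$$
*If $r=d$, then $G_n^2\asymp1/n$. For the squared exponential prior and any $r$, $G_n^2\lessapprox1/n$.*

To see where the exponent comes from, note that a perturbation which escapes the observed derivatives must be a ridge, nearly constant in $u$. Under the prior, a bump of width $h$ has typical height $h^\nu$, but a ridge of that width has height only $h^{\nu+r/2}$. The ridge is undetectable when this height is $n^{-1/2}$. Its slope is then $n^{-1/2}/h$.

Next, we reduce the adaptive problem to the design problem.

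**Theorem 1.** *For every smooth prior and every $r$, there are $\gamma,C>0$ such that both $R_n$ and the expected regret of Algorithm 1 equal*
$$(1+o(1))\,D_n+O\big(G_n^2\,(nG_n^2)^{-\gamma}(\log n)^C\big).$$

Together with a separate argument for rougher priors, this gives the value of each partial derivative.

**Theorem 2.** *Let the prior be Matérn.*

1. *If $r<d$ and $\nu>2$, then*
$$R_n=(1+o(1))\,D_n\asymp n^{-1+2/(2\nu+r)},$$
*and Algorithm 1 has expected regret $(1+o(1))R_n$.*
2. *If $r<d$ and $1<\nu\le2$, then $R_n$ is of order $n^{-1+\nu/(2\nu+r)}$ up to logarithmic factors.*
3. *If $r=d$, then $R_n$ is of order $1/n$ up to logarithmic factors.*

*The rate in part 3 also holds for the squared exponential prior, for every $r$.*

The table gives the exponent $e$ in $R_n=n^{-e+o(1)}$. The first four columns assume $r<d$.

| | $r=0$ | $r=1$ | $r=2$ | $r=5$ | $r=d$ |
|---|---|---|---|---|---|
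| $\nu=3/2$ | 1/2 | 5/8 | 7/10 | 13/16 | 1 |
| $\nu=5/2$ | 3/5 | 2/3 | 5/7 | 4/5 | 1 |

Finally, the optimal rate cannot be reached by evaluating mostly near the minimizer.

**Theorem 3.** *Let the prior be Matérn with $\nu>2$, and let $1\le r<d$. If a policy satisfies $\frac1n\sum_{i\le n}\mathbb E\Delta(z_i)\le\beta\le1$, then*
$$\mathbb E\Delta(\hat x)\gtrsim\min\big\{\beta^{-r/(4\nu+2r)}R_n,\ n^{-1+1/\nu}\big\}.$$
*In particular, sublinear expected cumulative regret forces $\mathbb E\Delta(\hat x)/R_n\to\infty$.*

## 4 Discussion

The value of an incomplete gradient depends on the prior. Under a Matérn prior, each partial derivative gives a polynomial gain. Under the squared exponential prior, all of them together gain at most logarithmic factors in $n$.

The ability to choose the derivative also matters. One selectable directional derivative per evaluation, as in [1], can simulate a full gradient in $d$ evaluations. For Matérn priors it is therefore polynomially better than $d-1$ fixed partial derivatives.

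Theorem 3 gives a reason to prefer value-of-information criteria when gradients are incomplete. In its setting, any rule with a no-regret guarantee in expectation misses the optimal simple regret by an unbounded factor.

We do not show that d-KG itself attains $R_n$. Our results count evaluations and ignore computation, and they assume known hyperparameters and fixed dimension. We obtain the leading constant only in part 1 of Theorem 2.

---

# Supplementary Material

Write $\delta=n^{-1/2}$ and $G=G_n$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. The variables we integrate over such events have polynomially bounded $L^{3/2}$ norms, so we discard these events without further comment.

We use two standard facts.

* For a unit vector $g$ of the RKHS, $f=f^\circ+Zg$ with $Z$ standard normal and independent of $f^\circ$. We call $Z$ the *coordinate along $g$*.
* The prior has full support in $C(\mathbb A)$. Hence $x^*\in[1/4,3/4]^d$ with positive probability.

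## A Optimal Designs and Proof of Proposition 1

**Lemma 1.**

(a) *Every $n$-point design leaves $\lambda(f)$ with posterior variance at least $\rho_n(\lambda)^2$. Some $n$-point design leaves variance at most $C\rho_n(\lambda)^2$.*

(b) *For $1\le m\le n$, we have $\rho_m^2\le(n/m)\rho_n^2$ and $V_m\le\big(1+C(n-m)/m\big)V_n$.*

*Proof.* (a) The lower bound follows from (3.1).

For the upper bound, embed the RKHS by $g\mapsto(g,\sqrt n\,Og)$ into its $\ell^2$-sum with $C(\mathbb A;\mathbb R^{r+1})$. The Hahn–Banach and Riesz theorems give
$$\lambda=\lambda_0+\int a(z)\cdot O_z\,\pi(dz),\qquad\|\lambda_0\|^2+b^2/n\le\rho_n(\lambda)^2,$$
where $\pi$ is a probability measure and $|a(z)|\equiv b$. Draw $z_1,\dots,z_n$ independently from $\pi$, and use $a_i=a(z_i)/n$ in (3.1). The expected objective is at most $\|\lambda_0\|^2+Cb^2/n$.

(b) The first inequality is immediate. For the second, take the optimal $n$-point design and its weights $a_i$ in (3.1), for each coordinate of $M^{1/2}\nabla f(x)$. Keep $m$ of the points at random and multiply their weights by $n/m$. In expectation, the second term of (3.1) is multiplied by $n/m$. The first increases by a sampling variance of at most $C\frac{n-m}{m}\sum_i|a_i|^2$. ∎

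We record three consequences:
$$\delta\lesssim\rho_n(\partial_df(x))\le G\lesssim1,\qquad
\rho_n\big(f(x)-f(y)\big)\lesssim\min(G|x-y|,\delta),\qquad
V_n(x,M)\lesssim G^2\|M\|.\tag{A.1}$$
For the first, test with $g=\partial_dK(\cdot-x)$. For the second, integrate along the segment, or bound $|g|$ by $\sigma_0|Og|$. For the third, give $\lfloor n/d\rfloor$ points to each partial derivative.

*Proof of Proposition 1.* Let the prior be Matérn with $r<d$, and put $s=\nu+d/2$.

**Lower bound.** Let $\chi,\varphi$ be smooth and compactly supported, with $\chi=1$ on the unit ball. For $0<h\le a\le1$, scaling in Fourier space gives
$$g(u,v)=\chi\Big(\frac{u-u_0}a\Big)\varphi\Big(\frac{v-v_0}h\Big)
\quad\Longrightarrow\quad
\|g\|^2\lesssim h^{-2s}a^rh^{d-r}=a^rh^{-2\nu-r}.\tag{A.2}$$
Take $a=1$, $h=n^{-1/(2\nu+r)}$ and $(u_0,v_0)=x$. Choose $\varphi$ with last partial derivative $1$ at the origin. Then $\|g\|^2+n\sup|Og|^2\lesssim n$ and $\partial_dg(x)=1/h$. So $\rho_n(\partial_df(x))\gtrsim\delta/h$.

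**Upper bound.** Put $m(g)=\sup_{\mathbb A}(|g|+|\nabla_ug|)$. Since $h^{\nu+r/2}=\delta$, it suffices to show
$$\sup_{\mathbb A}|\nabla_vg|\lesssim h^{-1}m(g)+h^{\nu+r/2-1}\|g\|.\tag{A.3}$$

Extend $g|_{\mathbb A}$ by higher-order reflection across each face, and multiply by a cutoff. This operation is bounded on $H^s$. The extension, still called $g$, satisfies $\sup_{\mathbb R^d}(|g|+|\nabla_ug|)\lesssim m(g)$.

Take a smooth dyadic decomposition $g=\sum_{k=1,2,4,\dots}g_k$ in the $u$-frequency. For $r=0$ there is just one term. The bounds on $g$ and $\nabla_ug$ give $\|g_k\|_\infty\lesssim m(g)/k$.

Split $g_k$ smoothly at $v$-frequency $B_k$. Bernstein's inequality controls the low part. For the high part, apply Cauchy–Schwarz over $|\omega_u|\lesssim k$ and $|\omega_v|\gtrsim B_k$. This gives
$$\|\nabla_vg_k\|_\infty\lesssim B_k\,m(g)/k+k^{r/2}B_k^{1-\nu-r/2}\|g\|.$$
Choose $B_k=k^\theta/h$ with $\theta=(r+2)/(2\nu+r)$. The right side becomes $k^{\theta-1}$ times the right side of (A.3). Since $\nu>1$, we have $\theta<1$, and the dyadic sum converges.

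**Remaining cases.** For $r=d$, the definition gives $G\lesssim\delta$.

For the squared exponential prior, $j$-th directional derivatives of $g$ are at most $C^j\sqrt{j!}\,\|g\|$. The Taylor polynomial of degree $\lceil\log n\rceil$ therefore approximates $g$ in $C^1(\mathbb A)$ within $C\|g\|/n$. Markov's polynomial inequality gives $G\lesssim\delta\log^2n$. ∎

## B Near-Ties

Call $x$ *$t$-optimal* if $\Delta(x)\le t$. For dyadic $\ell\le1$, define two counts of closed dyadic cubes of side $\ell$.

* $N(\ell,t)$ counts the cubes that contain a $t$-optimal point.
* $B(\ell,t)$ counts the cubes that contain a $t$-optimal point $x$ for which some $t$-optimal $y$ has $\ell\le|x-y|\le2\ell$.

**A spanning tree.** Let $S$ be a nonempty set of $t$-optimal points. Starting from a single point $S^{(2)}$, choose maximal $\ell$-separated subsets $S^{(\ell)}\supset S^{(2\ell)}$ of $S$, for $\ell=1,\frac12,\dots$. Join each point of $S^{(\ell)}\setminus S^{(2\ell)}$ to a point of $S^{(2\ell)}$ at distance between $\ell$ and $2\ell$. There are at most $2^dB(\ell,t)$ edges at scale $\ell$. In particular,
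$$N(\ell,t)\lesssim1+\sum_{\ell'\ge\ell}B(\ell',t).\tag{B.1}$$

**Lemma 2.** *Let $1/n\le\ell\le1$ and $n^{-2}\le t\lessapprox\ell^p$.*

(a) *For Matérn and smooth priors, $\mathbb EN(\ell,t)\lessapprox1$ and $\mathbb EB(\ell,t)\lessapprox t/\ell^p$.*

(b) *For smooth priors, the number of $t$-optimal points of $\mathbb A\cap\ell\mathbb Z^d$ has second moment $\lessapprox1$.*

(c) *For smooth priors and $t\le\ell^2$,*
$$\mathbb EB(\ell,t)\lessapprox\frac t{\ell^2}\Big(\frac{\sqrt t}\ell+\ell^\alpha\Big).$$

*Proof of (a).* Tile $\mathbb A$ by cubes $T$ of side $\theta\ell$, for a small dyadic constant $\theta$. Let $T^{\rm far}$ be the set of points of $\mathbb A$ at distance at least $\ell/2$ from $T$. We may ignore $T$ if this set is empty.

There is a unit vector $g$ of the RKHS with
$$\min_{T^{\rm far}}g-\max_Tg\ge c\ell^p.$$
For $p<2$, normalize a negative bump of width $\ell$ and height one, whose norm is $O(\ell^{-\nu})$. For $p=2$, normalize $-K(\cdot-x_T)$, where $x_T$ is the center of $T$, and use $K(0)-K(z)\asymp|z|^2$ on $\mathbb A-\mathbb A$.

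Write $f=f^\circ+Zg$ and condition on $f^\circ$. The difference $\min_{T^{\rm far}}f-\min_Tf$ increases in $Z$ with slope at least $c\ell^p$. Let $Z_0$ be its zero. Then:

* If both sets contain a $t$-optimal point, then $|Z-Z_0|\lesssim t/\ell^p$.
* If $Z>Z_0$, then $x^*\notin T^{\rm far}$.

Suppose first that $t\le\ell^p/\log n$. Values $|Z_0|>\log n$ contribute negligibly. For the other values, the normal density varies by a bounded factor within distance $O(1/\log n)$ of $Z_0$. Hence, up to a negligible term,
$$\mathbb P\big(T\text{ and }T^{\rm far}\text{ both contain }t\text{-optimal points}\big)
\lesssim\frac{t\log n}{\ell^p}\,\mathbb P(x^*\notin T^{\rm far}).$$
The probabilities on the right sum to $O(1)$ over $T$. This bounds $\mathbb EB$, and (B.1) then bounds $\mathbb EN$.

For larger $t\lessapprox\ell^p$, apply the bound on $N$ at a scale larger by a power of $\log n$, capped at $1$, and subdivide. Then $\mathbb EB\le\mathbb EN\lessapprox1\lessapprox t/\ell^p$. ∎

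In the next two proofs we work on the event $\|f\|_{C^{2,\alpha}}\le\log n$, whose complement is negligible. On it, every $t$-optimal $x$ satisfies
$$\nabla f(x)\cdot(z-x)\ge-t-C|z-x|^2\log n\qquad(z\in\mathbb A).\tag{B.2}$$

By stationarity, $\nabla f(x)$ and $H=\nabla^2f(x)$ are independent. Both are nondegenerate, because the spectral measure has a density. For a principal block, write $H_{JJ}=H^\circ+Z'I$ with $Z'$ an independent nondegenerate normal variable. This shows that its least singular value satisfies
$$\mathbb P\big(\sigma_{\min}(H_{JJ})\le\kappa\big)\lesssim\kappa.\tag{B.3}$$

*Proof of (b).* It suffices to treat one open face of $\mathbb A$, with free coordinates $J\neq\emptyset$. By (B.2), a $t$-optimal grid point on this face has $|\partial_Jf|\lessapprox\ell$.

The Gaussian vector
$$\big(\nabla f(x),\ (\nabla f(y)-\nabla f(x))/|x-y|\big)$$
is nondegenerate for $x\ne y$. So are its limits $(\nabla f(x),\nabla^2f(x)e)$ as $y\to x$. By compactness its density is uniformly bounded.

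One grid point is thus $t$-optimal with probability $\lessapprox\ell^{|J|}$. Two distinct ones are both $t$-optimal with probability $\lessapprox\ell^{2|J|}|x-y|^{-|J|}$. The sum over all pairs is $\lessapprox1$. ∎

*Proof of (c).* By (a), we may assume that $\ell$ is below a small constant. Fix a cube $Q$ of side $\ell$ with center $q$. Let $J$ be the set of coordinates in which $Q$ is at least $3\ell$ from both boundary faces. There are $O(\ell^{-|J|})$ cubes with a given $J$.

Suppose $Q$ is counted in $B(\ell,t)$, with witnesses $x$ and $y=x+\eta$. Apply (B.2) with steps $\pm\sqrt t\,e_i$, for $i\in J$. This gives $|\partial_Jf(x)|,|\partial_Jf(y)|\lessapprox\sqrt t$, and hence $|\partial_Jf(q)|\lessapprox\ell$.

Next apply (B.2) with $z=x+\eta_ie_i$. Each $\eta_i\partial_if(x)$ is at least $-C\ell^2\log n$. Their sum is at most $C\ell^2\log n$, because $y$ is $t$-optimal. So $|\eta_i\partial_if(x)|\lessapprox\ell^2$ for every $i$. There are two cases.

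1. Some $i\notin J$ has $|\eta_i|\ge\ell^{3/2}$. Then $|\partial_if(q)|\lessapprox\ell^{1/2}$. So $\nabla f(q)$ lies in one of at most $d$ fixed boxes of volume $\lessapprox\ell^{|J|+1/2}$.
2. No such $i$ exists. Then $|\eta_J|\ge\ell$, and expanding $\partial_Jf(y)-\partial_Jf(x)$ gives $\sigma_{\min}(H_{JJ}(q))\lessapprox\sqrt t/\ell+\ell^\alpha$. Also, $\nabla f(q)$ lies in a fixed box of volume $\lessapprox\ell^{|J|}$.

All sides of these boxes may be taken to be at least $\ell$.

The witnesses lie in one of $O(1)$ pairs of cubes $T,T'$ of side $\theta\ell$. Fix a pair, and let $e$ be the direction from the center of $T$ to that of $T'$. Let $Z$ be $\partial_ef(q)$ normalized to unit variance, and write $f=f^\circ+Zg$.

The function $g$ has bounded $C^2$ norm and $\partial_eg(q)\ge c$. So $\min_{T'}g-\max_Tg\gtrsim\ell$ when $\theta$ and $\ell$ are small. Given $f^\circ$, the event $|\min_Tf-\min_{T'}f|\le t$ therefore has probability $O(t/\ell)$.

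It remains to see what the two cases require of $f^\circ$. The Hessian $H(q)$ is a function of $f^\circ$ and is independent of $\nabla f^\circ(q)$. The vector $\nabla f^\circ(q)$ is a bounded linear projection of $\nabla f(q)$ onto $e^\perp$, and has bounded density there. The projection of one of our boxes has $(d-1)$-volume at most $C/\ell$ times the volume of the box. By (B.3), the probability that $Q$ is counted is
$$\lessapprox\frac t\ell\cdot\ell^{|J|-1}\Big(\ell^{1/2}+\frac{\sqrt t}\ell+\ell^\alpha\Big).$$
Sum over $Q$ and use $\alpha\le1/2$. ∎

## C The Elimination Stage

The next lemma gives the right rate up to logarithms. Its second part shows that rare events contribute little, which will allow us to identify the constant.

**Lemma 3.** *The output of stage 2 satisfies $\mathbb E\Delta(\tilde x)\lessapprox G^p\delta^{2-p}$. For a smooth prior and every $b>0$, there is $\gamma>0$ such that every event $\mathcal B$ of probability $O(n^{-b})$ satisfies*
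$$\mathbb E[\Delta(\tilde x)\mathbf 1_{\mathcal B}]\lessapprox G^2(nG^2)^{-\gamma}.$$

*Proof.* **Correctness.** We have
$$\mathbb E|\nabla f(x)-\nabla f(y)|^2\lesssim|x-y|^{2p-2}\log(e/|x-y|).$$
Dudley's bound and Gaussian concentration show that, outside a negligible event,
$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le(\log n)^2\max(|x-y|,1/n)^p\qquad(x,y\in\mathbb A).\tag{C.1}$$
Outside another negligible event, every completed round $j$ estimates all differences on $P_j$ within $w_j^p\log n$.

Let $x_j^*$ be the point of $\mathbb G_j$ obtained by rounding each coordinate of $x^*$. Rounding preserves the boundary coordinates of $x^*$, and the other partial derivatives vanish at $x^*$. So $\Delta(x_j^*)\le(\log n)^2w_j^p$.

By induction, $x_j^*\in S_j$ in every completed round. All points of $S_j$ are then $t_j$-optimal, where $t_j=2(\log n)^3w_j^p$.

**Cost of a round.** Let $N_j$ count the $t_j$-optimal points of $\mathbb G_j$. Build the tree of Sect. B on $S_j$. Its number of edges at scale $\ell\ge w_j$ satisfies
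$$E_j(\ell)\le\min\{N_j,\,2^dB(\ell,t_j)\}.$$
Put $E_j(\ell)=0$ if round $j$ is not completed. Attach each of the $O(N_j)$ points of $P_{j+1}$ to a point of $S_j$ within distance $w_j$.

Any two candidates are now joined by $O(\log n)$ edges. It suffices to estimate the difference along each edge with standard deviation $cw_j^p/\log n$. By Lemma 1 and (A.1), the size $k_{j+1}$ of the next batch satisfies
$$\min(k_{j+1},n)\lessapprox N_j+\frac n{w_j^{2p}}\Big[N_j\min(Gw_j,\delta)^2+\sum_\ell E_j(\ell)\min(G\ell,\delta)^2\Big].$$

**Regret.** Round $0$ costs $O(1)$. If all rounds are completed, then $\Delta(\tilde x)\lessapprox1/n$.

Otherwise, suppose round $i$ is the first to exceed the budget. Then $\Delta(\tilde x)\lessapprox w_i^p$, and some $j<i$ has $k_{j+1}\gtrsim n/\log^2n$. For this $j$,
$$\Delta(\tilde x)\lessapprox w_j^p\min(k_{j+1},n)/n.$$

Put $\Gamma=G^p\delta^{2-p}$. Then $\min(G\ell,\delta)^2\le\Gamma\ell^p$ and $\Gamma\gtrsim1/n$. In both cases,
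$$\Delta(\tilde x)\lessapprox\frac1n+\sum_j\Big[\Gamma N_j+w_j^{-p}\sum_\ell E_j(\ell)\min(G\ell,\delta)^2\Big].\tag{C.2}$$
There are $O(\log^2n)$ terms. By Lemma 2(a), each has expectation $\lessapprox\Gamma$. This proves the first claim.

**Rare events.** Let the prior be smooth, so that $\Gamma=G^2$. Lemma 2(b) and Cauchy–Schwarz give $\mathbb E[N_j\mathbf 1_{\mathcal B}]\lessapprox n^{-b/2}$. On $\mathcal B$, the terms $\Gamma N_j$ and the terms with $\ell\le w_jn^{b/8}$ therefore contribute $\lessapprox G^2n^{-b/4}$.

By Lemma 2(c), each remaining term has expectation
$$\lessapprox\min(G,\delta/\ell)^2\,(n^{-b/8}+\ell^\alpha)\le G^2n^{-b/8}+G^{2-\alpha}\delta^\alpha.$$
Since $1\lesssim nG^2\lesssim n$, we may take $\gamma=\min(b/8,\alpha/2)$. ∎

## D Proof of Theorem 1

Throughout this section the prior is smooth.

**The pilot.** Averaging the pilot values over a cube of side $h=n^{-1/(4d)}$ estimates $f$ at any of its points with mean squared error $O(h^2+n^{-1/2}h^{-d})$. So $\mathbb E\|f-\mu_0\|_{L^2}$ is polynomially small. Since $\mathbb E\|f-\mu_0\|_{C^{2,\alpha}}=O(1)$, interpolation shows that $\mathbb E\|f-\mu_0\|_{C^2}$ is polynomially small too.

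Further data only decrease the posterior covariance. By Gaussian concentration and Anderson's inequality, there is $\varepsilon=n^{-c_0}$, with $c_0>0$, such that every posterior that includes the pilot has two properties:

* $\|f-\mu\|_{C^2}\le\varepsilon$ outside a negligible event.
* Every second partial derivative of $f$ has posterior standard deviation at most $\varepsilon$, at every point.

Put $\kappa=\varepsilon^{\alpha/4}$. Call a function $F$ *regular* if $\|F\|_{C^{2,\alpha}}\le\log n$ and it has a minimizer $x$, with free coordinates $J$, such that:

1. every point with $F\le F(x)+8\varepsilon$ is within $\varepsilon^{1/3}$ of $x$;
2. $\nabla^2F(x)_{JJ}\succeq\kappa I$;
3. $x_i\in[\kappa,1-\kappa]$ for $i\in J$, and $|\partial_iF(x)|\ge\kappa$ for $i\notin J$.

**Lemma 4.** *We have $\mathbb E\|M^*\|^{3/2}<\infty$, and $f$ is regular with probability $1-O(\kappa)$.*

*Proof.* Fix an open face $\mathcal F$ with free coordinates $J\ne\emptyset$. On any event where $\|f\|_{C^{2,\alpha}}$ is bounded, a degenerate critical point of $f|_{\mathcal F}$ produces a point of a mesh-$w$ grid with $|\partial_Jf|\lesssim w$ and $\sigma_{\min}(H_{JJ})\lesssim w^\alpha$. By (B.3) this has probability $O(w^\alpha)$. So almost surely there is no degenerate critical point.

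The Kac–Rice formula [15, Theorems 6.2 and 6.4] now applies. For nonnegative weights $\Psi=\Psi(x,\nabla f(x),\nabla^2f(x))$, it states that
$$\mathbb E\sum_{x\in\mathcal F:\ \partial_Jf(x)=0}\Psi
=p_J\int_{\mathcal F}\mathbb E\big[\Psi\,|\det H_{JJ}|\ \big|\ \partial_Jf(x)=0\big]\,dx,$$
where $p_J$ is the density of $\partial_Jf(x)$ at zero.

For $\Psi=\sigma_{\min}(H_{JJ})^{-3/2}$, the right side is at most $C\,\mathbb E[\|H\|^{|J|-1}\sigma_{\min}(H_{JJ})^{-1/2}]$. This is finite by (B.3) and Hölder's inequality. The moment bound follows, and condition 2 fails with probability $O(\kappa^{3/2})$.

Taking $\Psi$ to be the indicator that condition 3 fails gives $O(\kappa)$. At vertices the same bound holds because $\nabla f$ has a bounded density.

If condition 1 fails, then $B(\ell,8\varepsilon)\ge1$ for some $\ell\ge\varepsilon^{1/3}/2$. By Lemma 2(a), this has probability $\lessapprox\varepsilon^{1/3}$, which is $o(\kappa)$. ∎

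Let $\mathcal G$ be the event that $\mu_0$ is within $\varepsilon$ in $C^2$ of some regular function $F$. This event depends only on the pilot, and $\mathbb P(\mathcal G^c)\lesssim\kappa$.

On $\mathcal G$, outside a negligible event, $f$, $\mu_0$ and the final mean $\mu$ are all within $3\varepsilon$ of $F$. Since $\varepsilon^{\alpha/3}\log n=o(\kappa)$, the following hold.

* Their minimizers lie in the $\varepsilon^{1/3}$-neighborhood of the minimizer of $F$, and on the same open face.
* In that neighborhood, their $J\times J$ Hessian blocks agree up to factors $1+o(1)$ in the semidefinite order. So do $M^*$, $M(\mu_0)$ and $M(\mu)$, whose norms are $O(1/\kappa)$.
* $\Delta(x)\gtrsim\kappa|x-x^*|^2$ in that neighborhood, and $\Delta(x)\ge4\varepsilon$ outside it.

The last property gives $|x-x^*|^2\lesssim\Delta(x)/\varepsilon$ throughout $\mathbb A$.

For any design containing the pilot, the triangle inequality in $L^2$ shows that $x\mapsto\operatorname{tr}(M\Sigma(x))^{1/2}$ is Lipschitz with constant $C\varepsilon\|M\|^{1/2}$. Therefore, on the same event,
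$$\Big|\operatorname{tr}(M^*\Sigma(x))^{1/2}-\operatorname{tr}(M^*\Sigma(x^*))^{1/2}\Big|
\lesssim\big(\varepsilon\Delta(x)/\kappa\big)^{1/2}\qquad(x\in\mathbb A).\tag{D.1}$$

**Lemma 5.** *Suppose a policy starts with the pilot and recommends a minimizer $\hat x$ of the final posterior mean. Put $U=\operatorname{tr}(M^*\Sigma(x^*))$. Then, uniformly over such policies,*
$$\mathbb E[\Delta(\hat x)\mathbf 1_{\mathcal G}]=\big(\tfrac12+o(1)\big)\,\mathbb E[U\mathbf 1_{\mathcal G}]+O(n^{-2}).$$

*Proof.* Intersect $\mathcal G$ with the observable event $\|\mu-\mu_0\|_{C^2}\le2\varepsilon$, whose complement is negligible. Let $\zeta=\nabla(f-\mu)(\hat x)$.

We have $\partial_J\mu(\hat x)=0$ and $\partial_Jf(x^*)=0$. Taylor's formula on the common face gives
$$\Delta(\hat x)=\big(\tfrac12+o(1)\big)\,\zeta^TM(\mu)\zeta.$$
Given the data, the quadratic form has mean $\hat U=\operatorname{tr}(M(\mu)\Sigma(\hat x))$. So the lemma holds with $\hat U$ in place of $U$.

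By (D.1),
$$\hat U^{1/2}=(1+o(1))U^{1/2}+o(1)\Delta(\hat x)^{1/2}.$$
Take $L^2$ norms on $\mathcal G$ and absorb the last term. ∎

*Proof of Theorem 1.* **Lower bound.** Take any policy with $n$ evaluations. Give it the pilot for free, keeping its sampling rule, and replace its recommendation by a minimizer of the final posterior mean. This does not increase its expected regret.

Whatever points it chooses, Lemma 1(b) gives
$$U\ge V_{n+\lfloor\sqrt n\rfloor}(x^*,M^*)\ge(1-o(1))V_n(x^*,M^*).$$
By Lemma 5,
$$R_n\ge\big(\tfrac12-o(1)\big)\,\mathbb E[V_n(x^*,M^*)\mathbf 1_{\mathcal G}]-O(n^{-2}).\tag{D.2}$$
By (A.1), Lemma 4 and Hölder's inequality, removing the indicator changes the expectation by $O(G^2\kappa^{1/3})$.

**Upper bound.** Stage 3 of Algorithm 1 has at least $n'=(1-o(1))n$ evaluations. Compare its batch with one that contains an optimal design for $V_{n'}(x^*,M^*)$. The chosen batch is at least as good for the criterion $\operatorname{tr}(M(\mu_0)\Sigma(\tilde x))$. Applying (D.1) to both designs gives, on $\mathcal G$,
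$$U^{1/2}\le(1+o(1))V_{n'}(x^*,M^*)^{1/2}+C\big(\varepsilon\Delta(\tilde x)/\kappa\big)^{1/2}.$$
Square this, using $(a+b)^2\le(1+1/\log n)a^2+(1+\log n)b^2$. Lemmas 1(b), 3 and 5 then give
$$\mathbb E[\Delta(\hat x)\mathbf 1_{\mathcal G}]\le(1+o(1))D_n+O\big(G^2(\varepsilon/\kappa)(\log n)^C+n^{-2}\big).$$

The event $\mathcal G^c$ is observable, and $\hat x$ minimizes the posterior expected regret. So Lemma 3 gives
$$\mathbb E[\Delta(\hat x)\mathbf 1_{\mathcal G^c}]\le\mathbb E[\Delta(\tilde x)\mathbf 1_{\mathcal G^c}]\lessapprox G^2(nG^2)^{-\gamma}.$$

Both $\kappa^{1/3}$ and $\varepsilon/\kappa$ are negative powers of $n$, and $1\lesssim nG^2\lesssim n$. After decreasing $\gamma$, every error term has the stated form. ∎

## E Proof of Theorem 2

**Smooth priors.** With positive probability, $x^*$ is interior and $M^*\succeq cI$. On this event, Lemma 1(a) gives $V_n(x^*,M^*)\gtrsim\inf_x\rho_n(\partial_df(x))^2$. Together with (A.1) and Lemma 4,
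$$\inf_x\rho_n(\partial_df(x))^2\lesssim D_n\lesssim G^2.$$

In the setting of part 1, Proposition 1 shows that $D_n\asymp G^2$ and that $nG^2$ grows polynomially. The remainder in Theorem 1 is then $o(D_n)$, which proves part 1.

For every smooth prior, (D.2) and (A.1) give $R_n\gtrsim1/n$. All remaining upper bounds, including those for $\nu\le2$, follow from Lemma 3 and Proposition 1.

It remains to prove the lower bounds for $1<\nu\le2$. Put $h=n^{-1/(2\nu+r)}$ if $r<d$, and $h=1/16$ if $r=d$. We must show $R_n\gtrapprox1/(nh^\nu)$. Let $\tau=\delta/\log n$, and define
$$W(f)=\sup_{x,y\in\mathbb A}\big[\tau\min(1,|x-y|/h)-\Delta(x)-\Delta(y)\big]\ge0.$$

**Step 1: $\mathbb EW\lesssim R_n+n^{-2}$.** Suppose $r<d$. Choose finitely many smooth compactly supported functions $\varphi_k$ on $\mathbb R^{d-r}$ with
$$\max_k\big(\varphi_k(0)-\varphi_k(w)\big)\ge\min(1,|w|).$$
One bump and cutoffs of the functions $\pm w_i$ suffice.

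Given a policy with recommendation $\hat x=(\hat u,\hat v)$, put $g_k(u,v)=\tau\varphi_k((v-\hat v)/h)$ on $\mathbb A$. By (A.2), its posterior Cameron–Martin norm is $O(1/\log n)$. For $r=d$, use functions $\varphi_k$ of all $d$ variables. The same bound holds because $h$ is constant.

The posterior law of $f+g_k$ thus has bounded density with respect to that of $f$, outside a negligible event. Hence
$$\mathbb E\big[(f+g_k)(\hat x)-\min(f+g_k)\big]\lesssim\mathbb E\Delta(\hat x)+n^{-2}.$$
The bracket is nonnegative, and is at least $g_k(\hat x)-g_k(y)-\Delta(y)$ for every $y$. Summing over $k$ gives
$$\mathbb E\sup_y\big[\tau\min(1,|y_d-\hat x_d|/h)-\Delta(y)\big]\lesssim\mathbb E\Delta(\hat x)+n^{-2}.$$

By the triangle inequality, the same bound holds for the version of $W$ with $|x_d-y_d|$ in place of $|x-y|$. That version does not involve the policy. The prior and the domain are invariant under permutations of the coordinates, so the bound holds for each coordinate. Summing over coordinates completes Step 1.

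If $\nu=2$, we can finish now. On the event $x^*\in[1/4,3/4]^d$, take $x=x^*$ and $y=x^*+\ell e_1$, where $\ell=\tau/(2h\log^2n)\in[1/n,h]$. By (C.1), $W\gtrapprox\tau^2/h^2$. From here on $\nu<2$.

**Step 2: a nearby point is almost optimal.** Take a dyadic grid whose mesh is smaller than $h$ by a power of $\log n$. By (C.1), we can arrange that the grid point $z^*$ nearest to $x^*$ is $h^\nu$-optimal.

For each grid point $z$, let $Z_z$ be the coordinate along some unit vector $g_z$ with $\|g_z\|_\infty\lessapprox h^\nu$. Outside a negligible event, removing $Z_zg_z$ from $f$ changes $\Delta$ by $\lessapprox h^\nu$. By independence, up to a negligible term,
$$\mathbb P\big(\Delta(z)\le h^\nu,\ |Z_z|>L\big)\le2e^{-L^2/2}\,\mathbb P\big(\Delta(z)\le h^\nu(\log n)^C\big).$$
Sum over $z$ and use Lemma 2(a). For $L=C'\sqrt{\log\log n}$, this gives $|Z_{z^*}|\le L$ with probability $1-o(1)$. We apply this to two families.

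First, let $b_z$ be a smooth bump with values in $[0,1]$, equal to $1$ at $z+2he_1$ and supported within distance $h$ of that point. Scaling gives $\|b_z\|\asymp h^{-\nu}$. So $g_z=b_z/\|b_z\|$ qualifies.

Second, consider the second difference
$$\mathcal S_zf=f(z+2he_1)+f(z-2he_1)-2f(z).$$
Split $f$ spectrally at frequency $1/h'$, where $h'=h(\log n)^{1/(2-\nu)}$.

* The low-frequency part of $\mathcal S_zf$ has standard deviation $\lesssim h^2h'^{\,\nu-2}=h^\nu/\log n$. Outside a negligible event it is at most $h^\nu$ at every grid point.
* The high-frequency part has standard deviation $\asymp h^\nu$. Its covariance with any value of $f$ is $O(h'^{\,2\nu})$. After normalization, it therefore qualifies as a coordinate $Z_z$.

Thus $|\mathcal S_{z^*}f|\lesssim Lh^\nu$ with probability $1-o(1)$. If $x^*\in[1/4,3/4]^d$, then $z^*\pm2he_1\in\mathbb A$, and
$$\Delta(z^*+2he_1)\le2\Delta(z^*)+\mathcal S_{z^*}f.$$

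Put $T=C''Lh^\nu$ for a large constant $C''$. There is then an event $\mathcal E$, of probability bounded below, on which:

* $b_{z^*}(x^*)=0$ and $\Delta(z^*+2he_1)\le T/4$;
* $z^*$ is $h^\nu$-optimal, and the coordinate along $b_{z^*}/\|b_{z^*}\|$ has size at most $L$;
* the number of $5T$-optimal grid points is $\lessapprox1$.

The last property follows from Lemma 2(a) and Markov's inequality.

**Step 3: $\mathbb EW\gtrapprox\tau^2/h^\nu$.** On $\mathcal E$, consider the concave function $\psi(t)=\min(f-tb_{z^*})$. It is constant for $t\le0$, and $\psi(T)\le\psi(0)-3T/4$. Its slope therefore drops by at least $3/4$ on $[0,T]$.

Let $\tau'=c\tau\le T$, with $c$ so small that $\tau'|b_z(x)-b_z(y)|\le\tau\min(1,|x-y|/h)$. Then
$$W(f-tb_{z^*})\ge2\psi(t)-\psi(t+\tau')-\psi(t-\tau').$$
The integral of the right side over $[-T,2T]$ is at least $3\tau'^2/4$. So some deterministic $t\in[-T,2T]$ satisfies
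$$\mathbb E\big[W(f-tb_{z^*})\mathbf 1_{\mathcal E}\big]\gtrsim\tau^2/T.$$

Let $\mathcal E_z=\mathcal E\cap\{z^*=z\}$. Since $|t|\,\|b_z\|\lesssim L$, the Cameron–Martin formula bounds the left side by
$$e^{CL^2}\,\mathbb E\Big[W(f)\sum_z\mathbf 1\{f+tb_z\in\mathcal E_z\}\Big].$$
If one grid point $z_0$ contributes to the sum, then every contributing $z$ is $5T$-optimal for $f+tb_{z_0}$. The sum is therefore $\lessapprox1$. Also $e^{CL^2}\lessapprox1$.

We conclude that $\mathbb EW\gtrapprox\tau^2/T\gtrapprox1/(nh^\nu)$. Step 1 completes the proof. ∎

## F Proof of Theorem 3

Add the pilot and improve the recommendation, as in the proof of Theorem 1. By Lemma 5, it suffices to bound $U$ from below on an event whose probability is bounded below.

Almost surely $x^*$ is unique, and its Hessian is nondegenerate when it is interior. So, for suitable constants, the following hold together with probability bounded below:

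* $x^*=(u^*,v^*)$ is interior and $M^*\succeq cI$;
* $\Delta(z)\ge c|z-x^*|^2$ for all $z\in\mathbb A$;
* $\sum_{i\le n}\Delta(z_i)\le C\beta n$, by Markov's inequality.

Put
$$a=\max\big(\beta^{1/4},\,n^{-1/(2\nu)}\big),\qquad h=(a^r/n)^{1/(2\nu+r)}\le a.$$
Let $g$ be the function in (A.2), centered at $x^*$, with $\partial_dg(x^*)=1/h$. Then $\|g\|^2\lesssim n$. Since $\nabla_ug$ vanishes when $|u-u^*|\le a$,
$$|O_zg|^2\lesssim1+a^{-2}\,\mathbf 1\{|z-x^*|>a\}.$$

Including the pilot, at most $C\beta n/a^2+\sqrt n$ evaluations are farther than $a$ from $x^*$. Hence
$$\|g\|^2+\sum_i|O_{z_i}g|^2\lesssim n+\beta n/a^4+\sqrt n/a^2\lesssim n,$$
where the last step uses $a^2\ge n^{-1/\nu}\ge n^{-1/2}$. By (3.1),
$$U\gtrsim\frac1{nh^2}=a^{-2r/(2\nu+r)}\,n^{-1+2/(2\nu+r)}.$$
Substituting the two possible values of $a$ and using part 1 of Theorem 2 gives the result. ∎
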